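# An Elementary Proof of Asymptotic Normality for a Marginal Expected Shortfall Estimator in Heavy-Tailed β-Mixing Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Goegebeur, Guillou and Qin proved that a Weissman-type estimator of the lagged marginal expected shortfall $\mathbb E(X_h\mid Y_0>U_Y(1/p))$ is asymptotically normal at extreme levels. Their theorem concerns strictly stationary $\beta$-mixing series with Pareto-type margins, under second-order, anti-clustering, lower-tail and rate conditions. We give a short, self-contained proof under a subset of their assumptions, which also admits a wider range of intermediate sequences. No empirical process theory is needed. The bias is controlled by integrating one pointwise inequality, and the random thresholds by monotonicity and Chebyshev's inequality. The limit law comes from a single application of Lindeberg's theorem.

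**Keywords:** marginal expected shortfall, time series, mixing, Hill estimator, extrapolation.

## 1 Introduction

Let $((X_t,Y_t))_{t\in\mathbb Z}$ be a strictly stationary time series and $h\ge1$ a fixed lag. This paper is about the estimation, for very small $p$, of the marginal expected shortfall (MES)

$$\theta_{h,p}=\mathbb E\big(X_h\mid Y_0>U_Y(1/p)\big).\tag{1}$$

Here $U_\bullet(x)=\inf\{z:F_\bullet(z)\ge1-1/x\}$, with $\bullet$ standing for $X$ or $Y$. Throughout, $F_X$ and $F_Y$ are continuous on $(0,\infty)$ and of Pareto-type: $\bar F_\bullet=1-F_\bullet$ is regularly varying with index $-1/\gamma_\bullet<0$, or equivalently $U_\bullet$ is regularly varying with index $\gamma_\bullet$. We write $\gamma=\gamma_X$ and always assume $\gamma<1$.

The MES goes back to Acharya et al. (2010). Its estimation at extreme levels was treated by Cai et al. (2015) for independent data, and by Davison et al. (2023) for $\beta$-mixing data without a lag. The lagged measure (1) was studied by Goegebeur, Guillou and Qin (2025a), henceforth GGQ, under different dependence conditions. Their main result, Theorem 3.1, is the asymptotic normality of an extrapolated estimator of (1).

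The only proof of that theorem known to us is the original one. It first establishes a functional central limit theorem by checking seven conditions of Drees and Rootzén (2010), including an entropy condition. It then passes to the random threshold through a Skorohod construction and a six-term bias decomposition. Several steps, including the analysis of the Hill estimator, are referred to Drees and Knežević (2020) and Goegebeur et al. (2025b).

Our contribution is a complete proof made of three elementary parts.

1. We compare $\max(X_h,0)$ pointwise with a multiple of $\bar F_X(X_h)^{-\gamma}$ and take conditional expectations. This gives the bias at all levels at once.
2. The intermediate estimator is monotone in its threshold, and only its rate of convergence matters. Chebyshev's inequality at two deterministic thresholds is therefore enough.
3. The Hill estimator reduces to one scalar sum, to which Lindeberg's theorem applies after blocking.

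We have not met the first argument in the MES literature. The other devices are classical. That the tail index estimator governs the limit of a Weissman-type estimator is standard (de Haan and Ferreira, 2006, Section 4.3), and both GGQ and Davison et al. (2023) use it. The reduction of the Hill estimator to sums over deterministic thresholds follows Hsing (1991), with the inversion argument of Ghosh (1971). For blocking and truncation of such sums, see Rootzén et al. (1998). The treatment of negative values by Hölder's inequality is that of Cai et al. (2015) and GGQ. All these steps are proved below. We do not reprove GGQ's functional limit theorem, their limit law at the intermediate level, or their bootstrap theorem, and we use none of them.

Section 2 deals with the nonnegative part of the series. Section 3 states the main theorem and checks that it contains Theorem 3.1 of GGQ. Section 4 contains the proofs.

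## 2 The nonnegative part of the time series

Put $x^\pm=\max(\pm x,0)$. In this section the target is

$$\theta^+_{h,p}=\mathbb E\big(X_h^+\mid Y_0>U_Y(1/p)\big),$$

which equals (1) for a nonnegative series. The assumptions are placed on the original series, which may take values of either sign. Let

$$R_r(x)=r\,\mathbb P\big(\bar F_X(X_h)\le x/r,\ \bar F_Y(Y_0)\le1/r\big).$$

**Assumption $(\mathcal D_X)$** *We have $\bar F_X(x)=A_Xx^{-1/\gamma}(1+\delta_X(x)/\gamma)$, where $A_X>0$ and $|\delta_X|$ is regularly varying with index $-\beta_X<0$.*

**Assumption $(\mathcal S_1)$** *For some function $R$, some $\kappa>\gamma$ and some $\tau<0$,*

$$\sup_{x>0}\frac{|R_r(x)-R(x)|}{x^\kappa\wedge1}=O(r^\tau),\qquad r\to\infty.$$

Set $\rho_0=\min(\gamma\beta_X,-\tau)$.

**Lemma 2.1** *Under $(\mathcal D_X)$ and $(\mathcal S_1)$, the constant $c=A_X^\gamma\int_0^\infty R(z^{-1/\gamma})\,dz$ is positive and finite, and for every $\rho\in(0,\rho_0)$,*

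$$q^\gamma\,\theta^+_{h,q}=c+O(q^\rho),\qquad q\downarrow0.$$

Let $k=k_n$ be integers such that

$$k\to\infty\quad\text{and}\quad\sqrt k\,(k/n)^\rho\to0\ \text{ for some }\rho\in(0,\rho_0).\tag{2}$$

Following Weissman (1978), GGQ use the estimator

$$\hat\theta^+_{h,p}=\Big(\frac k{np}\Big)^{\hat\gamma}\,\bar\theta^+_{h,k/n},$$

where

$$\bar\theta^+_{h,k/n}=\frac1k\sum_{i=1}^nX^+_{i+h}\mathbb 1_{\{Y_i^+>Y^+_{(n-k)}\}},\qquad \hat\gamma=\frac1k\sum_{i=1}^k\log\frac{X^+_{(n-i+1)}}{X^+_{(n-k)}}.$$

The order statistics are increasing and refer to times $1,\dots,n$. Ties are allowed. The Hill (1975) estimator $\hat\gamma$ may be defined arbitrarily on $\{X^+_{(n-k)}=0\}$, an event whose probability will tend to zero.

### 2.1 Estimator in the intermediate case

Fix $\varepsilon\in(0,1)$, write $u_n=U_X(n/k)$ and $w_n=U_Y(n/k)$, and set

$$Z_{n,i}=(Z_{n,i,1},Z_{n,i,2})=\Big(\frac{X^+_{i+h}}{u_n},\frac{Y_i^+}{w_n}\Big)\mathbb 1_{\{X_{i+h}>(1-\varepsilon)u_n\ \text{or}\ Y_i>(1-\varepsilon)w_n\}},$$

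$$M_{n,i}=\max\Big\{Z_{n,i,1}\mathbb 1_{\{Z_{n,i,2}>1-\varepsilon\}},\ \log^+\frac{Z_{n,i,1}}{1-\varepsilon},\ \mathbb 1_{\{Z_{n,i}\ne0\}}\Big\}.$$

Let $v_n=\mathbb P(Z_{n,0}\ne0)$. With $\mathcal B_{n,i}^j=\sigma(Z_{n,i},\dots,Z_{n,j})$, the mixing coefficients are

$$\beta_{n,\ell}=\sup_{1\le j\le n-\ell-1}\mathbb E\sup_{B\in\mathcal B^n_{n,j+\ell+1}}\big|\mathbb P(B\mid\mathcal B^j_{n,1})-\mathbb P(B)\big|.$$

The dependence conditions involve integers $\ell_n,r_n\to\infty$.

**(A)** $\ell_n=o(r_n)$, $r_n=o(\sqrt{nv_n})$, $r_nv_n\to0$ and $n\beta_{n,\ell_n}/r_n\to0$.

**(B₁)** There are numbers $s_n(j)\ge\mathbb E(M_{n,0}M_{n,j}\mid Z_{n,0}\ne0)$, $0\le j<r_n$, such that $s_n(j)\to s_\infty(j)$ for each $j$, and $\sum_{j<r_n}s_n(j)\to\sum_{j\ge0}s_\infty(j)<\infty$.

For square-integrable variables of the form $V_i=f_n(Z_{n,i})$, put

$$\Delta_n(V)=\frac nk\sum_{j=0}^{r_n-1}\mathbb E|V_0V_j|.$$

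**Lemma 2.2** *If $\ell_n\le r_n$, then for all such $V_i$, all $I\subset\{1,\dots,n\}$ and all $x>0$,*

$$\mathbb P\Big(\Big|\sum_{i\in I}(V_i-\mathbb EV_i)\Big|>x\sqrt k\Big)\le\frac{8|I|}{n}\,\frac{\Delta_n(V)}{x^2}+\frac n{r_n}\beta_{n,\ell_n}.$$

The two lemmas give all that we need at the intermediate level.

**Proposition 2.1** *Assume $(\mathcal D_X)$, $(\mathcal S_1)$, (A), (B₁) and (2). If $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt k)$, then*

$$(k/n)^\gamma\,\bar\theta^+_{h,k/n}=c+O_{\mathbb P}(\lambda_n/\sqrt k).$$

### 2.2 Estimator under extrapolation

The limit variance depends on the serial tail dependence of $(X_t)$.

**Assumption $(\mathcal R_X)$** *For all $j\ge1$ and $x,y>0$, the following limit exists:*

$$\Lambda_j(x,y)=\lim_{r\to\infty}r\,\mathbb P\big(\bar F_X(X_0)\le x/r,\ \bar F_X(X_j)\le y/r\big).$$

For $j=0$ the limit is $\Lambda_0(x,y)=x\wedge y$. By its definition, each $\Lambda_j$ is homogeneous of degree one and bounded by $x\wedge y$.

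**Proposition 2.2** *Assume $(\mathcal D_X)$, $(\mathcal S_1)$, $(\mathcal R_X)$, (A), (B₁) and (2). Then*

$$\sqrt k(\hat\gamma-\gamma)\rightsquigarrow\mathcal N(0,\sigma^2),\qquad\text{where}\quad\sigma^2=\gamma^2\Big(1+2\sum_{j\ge1}\Lambda_j(1,1)\Big)<\infty.$$

This form of the variance is known under other dependence conditions; see Drees (2003) and Davison et al. (2023).

**Theorem 2.1** *Under the assumptions of Proposition 2.2, let $p=p_n$ be such that $d_n=k/(np)\to\infty$ and $\log d_n=o(\sqrt k)$. Then*

$$\frac{\sqrt k}{\log d_n}\Big(\frac{\hat\theta^+_{h,p}}{\theta^+_{h,p}}-1\Big)\rightsquigarrow\mathcal N(0,\sigma^2).$$

## 3 Real-valued time series

Two more conditions make the negative part of $X_h$ negligible.

**Theorem 3.1** *Let $((X_t,Y_t))_{t\in\mathbb Z}$ be strictly stationary, with Pareto-type margins that are continuous on $(0,\infty)$, and with $\gamma<1$. Assume $(\mathcal D_X)$, $(\mathcal S_1)$, $(\mathcal R_X)$, (A), (B₁), (2) and $\mathbb E(X_0^-)^{1/\gamma}<\infty$. If*

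$$\frac k{np}\to\infty,\qquad\frac{\log(k/(np))}{\sqrt k}\to0,\qquad k=O\big(p^{2\tau(1-\gamma)}\big),$$

*then*

$$\frac{\sqrt k}{\log(k/(np))}\Big(\frac{\hat\theta^+_{h,p}}{\theta_{h,p}}-1\Big)\rightsquigarrow\mathcal N(0,\sigma^2).$$

This contains Theorem 3.1 of GGQ. The standing assumptions, $(\mathcal D_X)$, (A) and the conditions on $p$ are the same as theirs. The other hypotheses follow from theirs as follows.

- $(\mathcal S_1)$ is their Assumption $(\mathcal S)$ at $y_0=1$.
- $(\mathcal R_X)$ is part of their Assumption $(\tilde{\mathcal R})$, with $\Lambda_j(x,y)=\tilde R_j(x,\infty,y,\infty)$.
- (B₁) is the first half of their Condition (B) for $((X_t^+,Y_t^+))$.
- Their lower tail $\mathbb P(X_0<-x)$ is regularly varying with index $-\alpha<-1/\gamma$, so $\mathbb E(X_0^-)^{1/\gamma}<\infty$.
- They take $k=\lfloor n^a\rfloor$ with $a>0$. Two of their three bounds on $a$ read $a<2b/(1+2b)$, for $b=-\tau$ and for
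$$b=\frac{\gamma^2(\beta_X-\varepsilon_X)}{1+\gamma\beta_X+\gamma\xi}<\gamma\beta_X,$$
where $\varepsilon_X\in(0,\beta_X)$ and $\xi>0$. Hence $a<2\rho_0/(1+2\rho_0)$, which for such $k$ is equivalent to (2).

The limits also agree. GGQ write theirs as $\mathcal Z(\phi_{H,1})-\gamma\mathcal Z(\phi_{D_X,1})$, a centered normal variable whose variance is displayed after their Theorem 2.3. The substitution $z=e^{\gamma s}$ turns that variance into $\gamma^2(1+2\sum_{j\ge1}c_j)$, where

$$c_j=\Lambda_j(1,1)+\int_0^\infty\!\!\int_0^\infty\Lambda_j(e^{-s},e^{-t})\,ds\,dt-\int_0^\infty\big[\Lambda_j(e^{-s},1)+\Lambda_j(1,e^{-s})\big]ds.\tag{3}$$

Since $\Lambda_j(e^{-s},e^{-t})=e^{-t}\Lambda_j(e^{-(s-t)},1)$, the region $s>t$ contributes $\int_0^\infty\Lambda_j(e^{-s},1)\,ds$ to the double integral. Likewise, the region $s<t$ contributes $\int_0^\infty\Lambda_j(1,e^{-s})\,ds$. Therefore

$$c_j=\Lambda_j(1,1),\qquad j\ge0.\tag{4}$$

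GGQ's second-order assumption on $F_Y$ and the $(1+\delta)$-moment half of their Condition (B) are not needed. The range of $k$ can also be wider. For $\gamma=0.2$ and $\beta_X=5$, the restriction coming from $F_X$ is $a<2/3$ here, whereas theirs forces $a<1/6$. The restriction coming from $\tau$ is unchanged.

## 4 Proofs

The letter $C$ denotes a finite constant that may change between occurrences. We take $n$ large and $q$ small without further mention. By continuity, for $0<v<\bar F_X(0)$ the events $\{X_0>U_X(1/v)\}$ and $\{\bar F_X(X_0)\le v\}$ agree almost surely and have probability $v$. The same holds for $Y$.

### 4.1 Proof of Lemma 2.1

Let $\mathbb P_q$ and $\mathbb E_q$ denote probability and expectation given $Y_0>U_Y(1/q)$. Put $W=\bar F_X(X_h)/q$, so that

$$\mathbb P_q(W\le x)=R_{1/q}(x).$$

We claim that, uniformly in $q$ and $x>0$,

$$\mathbb P_q(W\le x)\le Cx,\qquad\mathbb P_q(W>x)\le Cx^\tau.\tag{5}$$

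The first bound holds because $\mathbb P(\bar F_X(X_h)\le v)\le v/\bar F_X(0)$ for all $v>0$. For the second we use, as do Cai et al. (2015) and GGQ, that $R_x(x)=1$ for large $x$. So by $(\mathcal S_1)$ there is an $x_0$ such that, for $x_0\le x\le1/q$,

$$\mathbb P_q(W>x)=R_x(x)-R_{1/q}(x)\le C(x^\tau+q^{-\tau})\le2Cx^\tau.$$

For $x>1/q$ the probability is zero, and for $x<x_0$ it suffices to enlarge $C$. This proves (5). Consequently, $\mathbb E_qW^b$ is bounded in $q$ whenever $-1<b<-\tau$. This applies to $b=-\gamma$ and to $b=\rho-\gamma$.

Since $\rho/\gamma<\beta_X$, we have $\delta_X(x)=O(x^{-\rho/\gamma})$, and thus

$$\bar F_X(x)=A_Xx^{-1/\gamma}\big(1+O(\bar F_X(x)^\rho)\big),\qquad x\to\infty.\tag{6}$$

Solving for $x$ gives, for large $x$,

$$\big|x^+-A_X^\gamma\bar F_X(x)^{-\gamma}\big|\le C\bar F_X(x)^{\rho-\gamma}.$$

This inequality extends to all real $x$, because on any left half-line $x^+$ is bounded and $\bar F_X$ lies between two positive constants. Evaluate it at $X_h$, multiply by $q^\gamma$ and apply $\mathbb E_q$:

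$$\big|q^\gamma\theta^+_{h,q}-A_X^\gamma\,\mathbb E_qW^{-\gamma}\big|\le Cq^\rho\,\mathbb E_qW^{\rho-\gamma}=O(q^\rho).$$

As $z^{-\kappa/\gamma}\wedge1$ is integrable, $(\mathcal S_1)$ yields

$$\mathbb E_qW^{-\gamma}=\int_0^\infty R_{1/q}(z^{-1/\gamma})\,dz=\int_0^\infty R(z^{-1/\gamma})\,dz+O(q^{-\tau}).$$

This proves the expansion and shows that $c<\infty$. Letting $q\downarrow0$ in (5) gives $R(x)\ge1-Cx^\tau$. Since also $R\ge0$, we get $c>0$. $\square$

### 4.2 Proof of Lemma 2.2

Let $S_1,\dots,S_m$ be functions of successive stretches of $Z_{n,1},\dots,Z_{n,n}$, with at least $\ell_n$ unused indices between consecutive stretches. Let $S_1^*,\dots,S_m^*$ be independent, with the same marginal laws. Then for every Borel set $B$,

$$\big|\mathbb P((S_1,\dots,S_m)\in B)-\mathbb P((S_1^*,\dots,S_m^*)\in B)\big|\le(m-1)\beta_{n,\ell_n}.\tag{7}$$

This standard inequality (Eberlein, 1984) follows by induction. Indeed, conditioning on $S_1,\dots,S_{m-1}$ shows that replacing $S_m$ by an independent copy changes the probability by at most $\beta_{n,\ell_n}$.

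If $J$ is contained in a block of $r_n$ consecutive integers, stationarity gives

$$\mathbb E\Big(\sum_{i\in J}|V_i|\Big)^2\le2|J|\,\frac kn\,\Delta_n(V).\tag{8}$$

Cut $\{1,\dots,n\}$ into blocks of length $r_n$, the last one possibly shorter. If the centered sum over $I$ exceeds $x\sqrt k$ in absolute value, then its part in the odd blocks or its part in the even blocks exceeds $x\sqrt k/2$. By (7), we may take the block sums within each part to be independent, at a total cost of at most $(n/r_n)\beta_{n,\ell_n}$. By (8), the variances of the two parts then add up to at most $2|I|(k/n)\Delta_n(V)$. Chebyshev's inequality finishes the proof. $\square$

We record how (A) and (B₁) will be used. Regular variation gives $k/n\le v_n\le Ck/n$, so $r_n=o(\sqrt k)$. Call $V_i=f_n(Z_{n,i})$ *dominated* if $|V_i|\le CM_{n,i}$. As $M_{n,0}$ vanishes when $Z_{n,0}=0$, dominated variables satisfy $(n/k)\mathbb E|V_0V_j|\le Cs_n(j)$. Hence

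$$\Delta_n(V)=O(1),\qquad\lim_{J\to\infty}\limsup_{n\to\infty}\frac nk\sum_{J\le j<r_n}\mathbb E|V_0V_j|=0.\tag{9}$$

The second relation lets us take limits term by term in sums over lags. The first, with Lemma 2.2, shows that dominated variables satisfy

$$\sum_{i=1}^n(V_i-\mathbb EV_i)=O_{\mathbb P}(\sqrt k).\tag{10}$$

### 4.3 Proof of Proposition 2.1

Let $q_\pm=(k\pm\lambda_n\sqrt k)/n$ and $y_\pm=U_Y(1/q_\pm)$. Since $q_\pm\sim k/n$, regular variation gives $y_\pm/w_n\to1$. So the variables $\mathbb 1_{\{Y_i>y_\pm\}}$ and $u_n^{-1}X^+_{i+h}\mathbb 1_{\{Y_i>y_\pm\}}$ are dominated.

By (10), the number of $i\le n$ with $Y_i>y_\pm$ is $k\pm\lambda_n\sqrt k+O_{\mathbb P}(\sqrt k)$. With probability tending to one we therefore have $0<y_+<Y_{(n-k)}\le y_-$, and then

$$\Theta_-\le\bar\theta^+_{h,k/n}\le\Theta_+,\qquad\text{where}\quad\Theta_\pm=\frac1k\sum_{i=1}^nX^+_{i+h}\mathbb 1_{\{Y_i>y_\pm\}}.$$

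Again by (10), $\Theta_\pm=(nq_\pm/k)\,\theta^+_{h,q_\pm}+O_{\mathbb P}(u_n/\sqrt k)$, and $u_n=O((n/k)^\gamma)$ by (6). Lemma 2.1 and (2) now give

$$(k/n)^\gamma\Theta_\pm=\Big(1\pm\frac{\lambda_n}{\sqrt k}\Big)^{1-\gamma}\big(c+o(k^{-1/2})\big)+O_{\mathbb P}(k^{-1/2})=c+O_{\mathbb P}\Big(\frac{\lambda_n}{\sqrt k}\Big).\qquad\square$$

### 4.4 Proof of Proposition 2.2

Only the law of $\hat\gamma$ is at issue, so by stationarity we may compute it from $X_{1+h},\dots,X_{n+h}$. Define

$$L_i=\gamma^{-1}\log(X^+_{i+h}/u_n),\qquad N(t)=\#\{1\le i\le n:L_i>t\},\qquad T=L_{(n-k)},$$

with $\log0=-\infty$. Whether or not there are ties, $T\le t$ if and only if $N(t)\le k$. By (6) and (2),

$$\frac nk\,\mathbb P(L_0>t)=e^{-t}\big(1+o(k^{-1/2})\big)\quad\text{uniformly in }t\ge-1.\tag{11}$$

**Step 1: the threshold.** Put

$$D_n=\frac{N(0)-k}{\sqrt k},\qquad g_n(s)=\frac{N(0)-N(s/\sqrt k)}{\sqrt k}.$$

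Then $D_n=O_{\mathbb P}(1)$ by (10), and $\sqrt k\,T\le s$ if and only if $D_n\le g_n(s)$.

Fix $s$. By (11), $\mathbb Eg_n(s)\to s$. Up to sign, $\sqrt k\,g_n(s)$ is a sum of indicators, each a function of $Z_{n,i}$ with mean $O(\sqrt k/n)$. Bounding a product of two indicators by the first, we get $\Delta_n=O(r_n/\sqrt k)\to0$ for these summands. Lemma 2.2 thus gives $g_n(s)\to s$ in probability.

Now fix $K,\eta>0$. With probability tending to one, $|g_n(s)-s|<\eta$ at every point of the finite grid $\eta\mathbb Z\cap[-K-2\eta,K+2\eta]$. Suppose that this holds and that $|D_n|\le K$. Choose grid points $s'\in[D_n-2\eta,D_n-\eta]$ and $s''\in[D_n+\eta,D_n+2\eta]$. Then $g_n(s')<D_n<g_n(s'')$, so $s'<\sqrt k\,T\le s''$. As $K$ and $\eta$ are arbitrary,

$$\sqrt k\,T=D_n+o_{\mathbb P}(1).\tag{12}$$

In particular, $T$ is finite with probability tending to one.

**Step 2: reduction to one sum.** When $T$ is finite,

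$$\frac{k\hat\gamma}\gamma=\int_T^\infty N(t)\,dt=\sum_{i=1}^nL_i^+-kT-\int_0^T(N(t)-k)\,dt.$$

For $t$ strictly between $0$ and $T$, the count $N(t)$ lies between $N(0)$ and $k$. The last integral is therefore at most $|T|\,|N(0)-k|=O_{\mathbb P}(1)$ in absolute value. By (12), $kT=N(0)-k+o_{\mathbb P}(\sqrt k)$. Hence

$$\sqrt k\Big(\frac{\hat\gamma}\gamma-1\Big)=\frac1{\sqrt k}\sum_{i=1}^nV_i+o_{\mathbb P}(1),\qquad V_i=L_i^+-\mathbb 1_{\{L_i>0\}}.\tag{13}$$

**Step 3: moments.** The $V_i$ are dominated. Since $L_i^+=\int_0^\infty\mathbb 1_{\{L_i>t\}}dt$, (11) gives

$$n\,\mathbb EV_0=o(\sqrt k),\qquad\frac nk\,\mathbb E|V_0|^3=O(1).\tag{14}$$

For fixed $t\ge0$, the events $\{L_i>t\}$ and $\{\bar F_X(X_{i+h})\le e^{-t}k/n\}$ are nested, and their probabilities differ by $o(k/n)$. So for $s,t\ge0$ and $j\ge0$,

$$\frac nk\,\mathbb P(L_0>s,L_j>t)\to\Lambda_j(e^{-s},e^{-t}).$$

By (11), the left side is at most $Ce^{-\max(s,t)}$. Expanding $V_0V_j$ and using dominated convergence, (3) and (4), we obtain

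$$\frac nk\,\mathbb E(V_0V_j)\to c_j=\Lambda_j(1,1).\tag{15}$$

These limits are summable by (9).

**Step 4: Lindeberg's theorem.** Let $m=\lfloor n/(r_n+\ell_n)\rfloor$. In $\{1,\dots,n\}$, take $m$ blocks of length $r_n$ separated by gaps of length $\ell_n$. Since $mr_n\sim n$, only $o(n)$ indices lie outside the blocks. By Lemma 2.2, they contribute $o_{\mathbb P}(\sqrt k)$ to $\sum_i(V_i-\mathbb EV_i)$. In view of (7) and (14), it remains to treat the sum of $m$ independent copies of $(S-\mathbb ES)/\sqrt k$, where $S=V_1+\dots+V_{r_n}$.

By (14), $m\,\mathbb ES=o(\sqrt k)$. With (9) and (15), this gives

$$\frac mk\operatorname{Var}S=\frac{mr_n}n\sum_{|j|<r_n}\Big(1-\frac{|j|}{r_n}\Big)\frac nk\,\mathbb E(V_0V_{|j|})+o(1)\longrightarrow\frac{\sigma^2}{\gamma^2}.$$

To check Lindeberg's condition, fix $\eta>0$ and put $\tilde V_i=|V_i|\mathbb 1_{\{|V_i|>\eta\sqrt k/r_n\}}$. As $|\mathbb ES|\le\eta\sqrt k$, we have

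$$|S-\mathbb ES|\le2\eta\sqrt k+\sum_{i=1}^{r_n}\tilde V_i.$$

Thus $|S-\mathbb ES|\le2\sum_{i=1}^{r_n}\tilde V_i$ whenever $|S-\mathbb ES|>4\eta\sqrt k$. By (8),

$$\frac mk\,\mathbb E\Big[(S-\mathbb ES)^2\mathbb 1_{\{|S-\mathbb ES|>4\eta\sqrt k\}}\Big]\le8\Delta_n(\tilde V).$$

Each term of $\Delta_n(\tilde V)$ tends to zero, since the Cauchy–Schwarz inequality and (14) give

$$\frac nk\,\mathbb E(\tilde V_0\tilde V_j)\le\frac nk\,\mathbb E\tilde V_0^2\le\frac{r_n}{\eta\sqrt k}\cdot\frac nk\,\mathbb E|V_0|^3\to0.$$

The $\tilde V_i$ are dominated, so $\Delta_n(\tilde V)\to0$ by (9). Lindeberg's theorem yields $k^{-1/2}\sum_{i=1}^nV_i\rightsquigarrow\mathcal N(0,\sigma^2/\gamma^2)$, and (13) completes the proof. $\square$

### 4.5 Proof of Theorem 2.1

Apply Proposition 2.1 with $\lambda_n=\sqrt{\log d_n}$. Since $p\le k/n$, Lemma 2.1 and (2) give $p^\gamma\theta^+_{h,p}=c+o(k^{-1/2})$. Hence

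$$\frac{\hat\theta^+_{h,p}}{\theta^+_{h,p}}=d_n^{\hat\gamma-\gamma}\,\frac{(k/n)^\gamma\bar\theta^+_{h,k/n}}{p^\gamma\theta^+_{h,p}}=d_n^{\hat\gamma-\gamma}\Big(1+o_{\mathbb P}\Big(\frac{\log d_n}{\sqrt k}\Big)\Big).$$

By Proposition 2.2, $(\hat\gamma-\gamma)\log d_n=O_{\mathbb P}(k^{-1/2}\log d_n)=o_{\mathbb P}(1)$. Expanding the exponential gives

$$\frac{\sqrt k}{\log d_n}\Big(\frac{\hat\theta^+_{h,p}}{\theta^+_{h,p}}-1\Big)=\sqrt k(\hat\gamma-\gamma)+o_{\mathbb P}(1)\rightsquigarrow\mathcal N(0,\sigma^2).\qquad\square$$

### 4.6 Proof of Theorem 3.1

Use the notation of Section 4.1 with $q=p$. If $X_h<0$, then $W>\bar F_X(0)/(2p)$. So (5) gives $\mathbb P_p(X_h<0)=O(p^{-\tau})$. Moreover, $p\,\mathbb E_p(X_h^-)^{1/\gamma}\le\mathbb E(X_0^-)^{1/\gamma}<\infty$. By Hölder's inequality,

$$p^\gamma\,\mathbb E_pX_h^-\le\big(p\,\mathbb E_p(X_h^-)^{1/\gamma}\big)^\gamma\,\mathbb P_p(X_h<0)^{1-\gamma}=O\big(p^{-\tau(1-\gamma)}\big)=O(k^{-1/2}).$$

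Since $\theta_{h,p}=\theta^+_{h,p}-\mathbb E_pX_h^-$ and $p^\gamma\theta^+_{h,p}\to c>0$, it follows that $\theta^+_{h,p}/\theta_{h,p}=1+O(k^{-1/2})$. As $\log d_n\to\infty$, we may replace $\theta^+_{h,p}$ by $\theta_{h,p}$ in Theorem 2.1. $\square$

## References

[1] Acharya, V., Pedersen, L., Philippon, T. and Richardson, M. (2010). Measuring systemic risk, FRB of Cleveland Working Paper No. 10-02.

[2] Cai, J.J., Einmahl, J.H.J., de Haan, L. and Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme, *Journal of the Royal Statistical Society Series B*, 77, 417–442.

[3] Davison, A.C., Padoan, S.A. and Stupfler, G. (2023). Tail risk inference via expectiles in heavy-tailed time series, *Journal of Business & Economic Statistics*, 41, 876–889.

[4] Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance, *Bernoulli*, 9, 617–657.

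[5] Drees, H. and Knežević, M. (2020). Peak-over-threshold estimators for spectral tail processes: random vs deterministic thresholds, *Extremes*, 23, 465–491.

[6] Drees, H. and Rootzén, H. (2010). Limit theorems for empirical processes of cluster functionals, *The Annals of Statistics*, 38, 2145–2186.

[7] Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences, *Statistics & Probability Letters*, 2, 291–293.

[8] Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application, *The Annals of Mathematical Statistics*, 42, 1957–1961.

[9] Goegebeur, Y., Guillou, A. and Qin, J. (2025a). Marginal expected shortfall risk measure for time series, preprint hal-04630073v4.

[10] Goegebeur, Y., Guillou, A. and Qin, J. (2025b). A conditional tail expectation type risk measure for time series, *Journal of Time Series Analysis*, doi:10.1111/jtsa.12853.

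[11] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*, Springer.

[12] Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution, *The Annals of Statistics*, 3, 1163–1174.

[13] Hsing, T. (1991). On tail index estimation using dependent data, *The Annals of Statistics*, 19, 1547–1569.

[14] Rootzén, H., Leadbetter, M.R. and de Haan, L. (1998). On the distribution of tail array sums for strongly mixing stationary sequences, *The Annals of Applied Probability*, 8, 868–885.

[15] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations, *Journal of the American Statistical Association*, 73, 812–815.
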